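# Relaxed Isometric Distortion for Geometric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, in closed form, the energy that is effectively minimized when the isometric distortion (symmetric Dirichlet) energy is optimized over ever finer subdivisions of a triangle mesh.

Solvers such as the Accelerated Quadratic Proxy are valued for their insensitivity to resolution. We show that the energy does not share this property. A sufficiently compressed triangle, once subdivided, lowers its distortion by breaking into thin stripes, and the optimal saving is an explicit perfect square. Subtracting this square gives the quasiconvex envelope of the energy, which is continuously differentiable, polyconvex, and still a barrier against flips.

We then analyze three settings. For affine boundary conditions we determine exactly when the continuous problem has a minimizer; for a square squeezed below $2-\sqrt3$ of its height it has none. For loaded interior point handles, the condition number of the Laplacian-preconditioned Hessian at bounded-energy local minima grows at least like $h^{-4/3}$, where $h$ is the mesh size. For a tube of length $L\to\infty$, the best injective flattening costs $(4\pi+o(1))L^2/\log L$ in the refinement limit, whereas every rotationally symmetric one costs at least $\pi L^2/2$.

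**Keywords:** distortion, simplicial meshes, mesh refinement, relaxation, polyconvexity, preconditioning

## 1 Introduction

Deformations and parameterizations of triangle meshes are routinely computed by minimizing the isometric distortion

$$f_{\rm ISO}(\mathbf x)=\sum_j E_{\rm ISO}(T_j)|t_j|,\qquad E_{\rm ISO}(T)=\tfrac12\left(\|T\|^2+\|T^{-1}\|^2\right).$$

Here $T_j$ is the differential of the map on the triangle $t_j$, and $\|\cdot\|$ is the Frobenius norm. Kovalsky, Galun and Lipman [2016] minimize this energy with the Accelerated Quadratic Proxy (AQP), which uses the mesh Laplacian as a preconditioner. Their central experiment fixes a problem, refines the mesh, and records the iteration count and the condition number $\kappa(Q)$ of the preconditioned Hessian at the minimum. Both change little in their examples.

The goal of this work is to answer a question that this experiment raises about the energy itself: *what does the experiment converge to?* One would expect the discrete minimizers to approach a minimizer of $\int E_{\rm ISO}$, at which the Laplacian controls the Hessian. Both parts of this expectation can fail.

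The difficulty is that a subdivided triangle need not remain affine, even when its edges are held in place. We prove that its least energy per unit area tends to

$$\boxed{\;E_{\rm REL}(T)=E_{\rm ISO}(T)-\frac12\left[\Big(\sigma_2+\frac1{\sigma_2}\Big)-\Big(\sigma_1+\frac1{\sigma_1}\Big)-2\right]_+^2\;}\tag{1}$$

where $\sigma_1\ge\sigma_2>0$ are the singular values of $T$ and $[z]_+=\max(z,0)$.

Two observations lead to this formula. First, in the variables $\sigma_1-\sigma_2$ and $\sigma_1\sigma_2$, the energy is a convex function plus a perfect square. This yields a lower bound that no subdivision can beat. Second, the convex function is affine along certain rank-one segments whose endpoints are zeros of the square. Stripes alternating between these endpoints attain the bound.

The effect is substantial. Squeezing a square to a tenth of its height costs $51.005$ per unit area with the affine map, and $32.4$ in the refinement limit. In the flattening of long tubes, the gain over symmetric maps is unbounded (Section 6.2). Point handles cause a separate failure: arbitrarily small displacements of interior handles can make $\kappa(Q)$ blow up under refinement (Section 6.1).

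## 2 Approach

Let $\mathcal M$ be an oriented triangle mesh, either planar or a surface. Let $\mathcal M_k$ be its $k$-th midpoint subdivision, and set $h=2^{-k}$. A *map on* $\mathcal M_k$ is a continuous map to the plane that is affine on each triangle. Throughout, maps are flip-free, that is, $\det T_j>0$. Constraints pin some vertices and edges of $\mathcal M$, with pinned edges mapped affinely.

**Variables.** We describe a differential $T$ by

$$J=\det T,\qquad \delta=\sigma_1-\sigma_2=\sqrt{(T_{11}-T_{22})^2+(T_{12}+T_{21})^2}.$$

The function $\delta$ is convex in $T$, and $\|T\|^2=\delta^2+2J$. On the domain $D=\{\delta\ge0,\ J>0\}$, the energy is

$$\Phi(\delta,J)=\tfrac12\delta^2(1+J^{-2})+J+J^{-1}.$$

**Decomposition.** Our starting point is the following identity, verified by expanding the squares:

$$\Phi=B+\tfrac12\gamma^2,\qquad B=\frac{(1+\delta-J)^2}{J},\qquad \gamma=\frac\delta J-\delta-2.\tag{2}$$

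The quantity $\gamma$ is the bracket in (1). Hence $E_{\rm REL}(T)=\Psi(\delta,J)$, where

$$\Psi=B+\tfrac12\min(\gamma,0)^2 .$$

Where $\gamma\geq0$, this reads $E_{\rm REL}=(1+\sigma_1)^2(1-\sigma_2)^2/(\sigma_1\sigma_2)$. We write $f_{\rm REL}$ for the corresponding mesh energy.

The correction in (1) vanishes whenever $J\ge1$ or $\sigma_2\ge2-\sqrt3$. Since $\Psi\ge B$, the relaxed energy still blows up as $J\to0$. It is $C^1$, so AQP can be applied to it by changing only the value and gradient routines (Appendix A).

**Preconditioned Hessian.** Let $H$ be the Laplacian acting on each coordinate, and let the columns of $K$ span the unconstrained directions. The local analysis of AQP is governed by

$$Q=(K^THK)^{-1}K^T\,\nabla^2f_{\rm ISO}\,K .$$

Its extreme eigenvalues are the extreme values of

$$\int D^2E_{\rm ISO}(T)[\nabla v,\nabla v]\;\Big/\int\|\nabla v\|^2\tag{3}$$

over piecewise affine displacements $v$ that vanish at the pins. At a local minimum we set $\kappa(Q)=\lambda_{\max}/\lambda_{\min}\in[1,\infty]$.

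## 3 Related work

**Geometric optimization.** The energy $f_{\rm ISO}$ was popularized by Smith and Schaefer [2015] and is a standard benchmark for solvers [Kovalsky et al. 2016; Rabinovich et al. 2017; Zhu et al. 2018]. Its per-element Hessian is known explicitly and can be indefinite [Smith et al. 2019]. Indefiniteness alone says little about refinement, since it also occurs for polyconvex energies, that is, convex functions of $(T,\det T)$ [Ball 1977]. Garanzha et al. [2021] base their mapping method on an energy chosen to be polyconvex. Formula (1) gives the largest polyconvex energy below $E_{\rm ISO}$.

**Relaxation.** Energies that are not quasiconvex can favor fine layered mixtures, and their minima need not be attained [Ball and James 1987; Dacorogna 2008]. Energies quadratic in a strain measure commonly lose rank-one convexity [Glüge and Kalisch 2012], and planar criteria for this loss go back to Knowles and Sternberg [1977]. Computing the envelope is much harder than detecting the loss. We use the classical strategy of matching a polyconvex lower bound with a laminate, as in [Kohn and Strang 1986].

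*Planar envelopes.* Šilhavý [2001] studied rank-one convex hulls of isotropic planar energies in general. The closest explicit results concern two-well energies [Conti and Dolzmann 2014; Grabovsky and Truskinovsky 2019], conformally invariant energies [Martin et al. 2020], and Biot-type energies, which are relatives of As-Rigid-As-Possible [Martin et al. 2025]. The isometric distortion belongs to none of these families. To our knowledge, its envelope has not been computed before.

**Annuli.** The lower bound in Section 6.2 is a length–area argument, of the kind used for mean distortion of annuli by Astala et al. [2010].

## 4 Energy analysis

In this section we identify $E_{\rm REL}$ as the refinement limit of $E_{\rm ISO}$. The proofs are in Appendix B.

### 4.1 Convexity

**Lemma 1.** *The function $\Psi$ is $C^1$ and convex on $D$. Its Hessian is positive definite where $\gamma<0$, and $\partial_\delta\Psi>0$ where $\delta>0$. Consequently $E_{\rm REL}$ is polyconvex, and*

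$$\int_\Omega E_{\rm REL}(\nabla x)\ge|\Omega|\,E_{\rm REL}(F)$$

*for every polygon $\Omega$ and every $x\in W^{1,2}(\Omega;\mathbb R^2)$ with $\det\nabla x>0$ a.e. and $x(p)=Fp$ on $\partial\Omega$.*

### 4.2 Stripes

The next lemma describes the two states that alternate in an optimal stripe pattern.

**Lemma 2.** *Suppose $\gamma(F)>0$, and set $P=J_F/(1+\delta_F)$. The equation*

$$z^2-(P^{-1}-3)z+2=0\tag{4}$$

*has roots $0<\delta_-<\delta_F<\delta_+$. The matrix $F$ lies on a segment $[F_-,F_+]$ with $F_+-F_-$ of rank one, such that:*

1. *along the segment, $J=P(1+\delta)>0$ and $E_{\rm REL}$ is affine;*
2. *at the endpoints, $\delta=\delta_\pm$ and $\gamma=0$, so $E_{\rm ISO}=E_{\rm REL}$ there.*

The stripes can be realized on the given subdivisions without flips, although the mesh edges are not aligned with them.

**Lemma 3.** *Let $\mathbf y$ be a map on $\mathcal M$. There are maps $\mathbf x_k$ on $\mathcal M_k$ that agree with $\mathbf y$ on all edges of $\mathcal M$ and satisfy $f_{\rm ISO}(\mathbf x_k)\to f_{\rm REL}(\mathbf y)$. If $\mathbf y$ is injective, so are the $\mathbf x_k$.*

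Together, the three lemmas give our main result.

**Theorem 1.**

1. *$E_{\rm REL}$ is the polyconvex, quasiconvex and rank-one convex envelope of $E_{\rm ISO}$ on $\{\det T>0\}$.*
2. *For every map $\mathbf y$ on $\mathcal M$, the infimum of $f_{\rm ISO}$ over maps on $\mathcal M_k$ that agree with $\mathbf y$ on the edges of $\mathcal M$ tends to $f_{\rm REL}(\mathbf y)$.*
3. *For any feasible constraints, the infima of $f_{\rm ISO}$ and $f_{\rm REL}$ on $\mathcal M_k$ have the same limit. This remains true among injective maps. Any sequence $\mathbf x_k$ along which $f_{\rm ISO}$ tends to this limit satisfies $\sum_j[\gamma(T_j)]_+^2|t_j|\to0$.*

Part 2 gives a test that applies to the output of any solver. The number $\frac12\sum_j[\gamma(T_j)]_+^2|t_j|$ is exactly the energy that subdivision can still remove without moving any existing edge.

## 5 Evaluation

We now carry out the refinement experiment exactly, for the simplest constraints. Let $\Omega$ be a simple polygon triangulated by $\mathcal M$, with its boundary pinned to $p\mapsto Fp$, where $\det F>0$. The affine map is a critical point on every mesh. Its status depends on $\gamma$ and on

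$$\Delta=2J(1+J^2)-\delta^2(1-3J^2).$$

**Theorem 2.**

1. *If $\gamma(F)\le0$, the affine map is the unique minimizer of $\int E_{\rm ISO}$ among $W^{1,2}$ maps with these boundary values and positive Jacobian. In particular, it is the unique minimizer on every mesh.*
2. *If $\gamma(F)>0$, this continuous problem has no minimizer. Minimizers on $\mathcal M_k$ have energy tending to $|\Omega|E_{\rm REL}(F)$, and they converge weakly in $W^{1,2}$ to the affine map. Their distribution of $(\delta,J)$, by area, converges to the two states of Lemma 2, with weight $(\delta_F-\delta_-)/(\delta_+-\delta_-)$ on $F_+$.*
3. *If $\Delta(F)>0$, the affine map is a strict local minimum on every mesh, and $\kappa(Q)$ is bounded by a constant depending only on $F$. If $\Delta(F)<0$, then at the affine map $Q$ has a negative eigenvalue on $\mathcal M_k$ for all large $k$.*

For the squeeze $F=\operatorname{diag}(1,\sigma)$ with $\sigma\le1$, we have $\gamma=\sigma+\sigma^{-1}-4$ and $\Delta=3\sigma^4-4\sigma^3+2\sigma^2+4\sigma-1$. The latter vanishes at $\sigma_*\approx0.233$, so there are three regimes.

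| Height $\sigma$ | The affine map on fine meshes | $\kappa(Q)$ there |
|---|---|---|
| $\sigma\ge2-\sqrt3\approx0.268$ | unique global minimum | bounded |
| $\sigma_*<\sigma<2-\sqrt3$ | local minimum, but not global | bounded |
| $\sigma<\sigma_*$ | not a local minimum | undefined |

In the middle regime, the local analysis of AQP gives a mesh-independent rate of convergence to a map that is not optimal.

For $\sigma=1/10$ we get $P=1/19$ and $\delta_\pm=8\pm\sqrt{62}$. In the limit, about $4.9\%$ of the area has singular values near $(15.9,\,0.056)$, and the rest has singular values near $(0.314,\,0.188)$. Thus thin stripes absorb most of the horizontal stretch, which lets the remaining material shrink much more isotropically.

## 6 Applications

### 6.1 Deformation

Strong compression need not be imposed explicitly. It also appears next to a loaded point handle.

Let $\mathcal M$ triangulate a simple polygon with free boundary, and pin $r\geq2$ interior vertices $p_1,\dots,p_r$. The *force* at a handle is the gradient of $f_{\rm ISO}$ with respect to that vertex.

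**Theorem 3.** *Let $\mathbf x_k$ be local minimizers on $\mathcal M_k$ whose energies are bounded and whose largest handle force is bounded away from zero. Then, for some $c>0$ and all large $k$, some triangle at a handle has $\sigma_2\le h^{1/3}/c$, and*

$$\kappa(Q)\ge c\,h^{-4/3}.$$

*Moreover, for every $\varepsilon>0$ there is $s\in(1,1+\varepsilon)$ such that global minimizers with handle targets $sp_1,\dots,sp_r$ satisfy these hypotheses for all large $k$.*

Kovalsky et al. [2016] derive the rate $1-\kappa(Q)^{-1/2}$ with the acceleration parameter $\eta=\kappa(Q)$, and they ask for a theoretical bound on $\kappa(Q)$. Theorem 3 shows that no mesh-independent bound exists for $f_{\rm ISO}$ with interior point handles, even for arbitrarily small displacements. Their rate is then no better than $1-O(h^{2/3})$.

### 6.2 Parameterization

Stripes also matter when there are no constraints at all. Let $\mathcal M$ triangulate the lateral surface of a right prism with perimeter $2\pi$ and height $L$. This is a model of a limb or a finger, with intrinsic coordinates $(s,\vartheta)\in[0,L]\times\mathbb R/2\pi\mathbb Z$. Let $m(L)$ be the limit, as $k\to\infty$, of the infimum of $f_{\rm ISO}$ over injective maps on $\mathcal M_k$.

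**Theorem 4.** *As $L\to\infty$,*

$$m(L)=(4\pi+o(1))\frac{L^2}{\log L}.$$

*In contrast, every orientation-preserving rotationally symmetric map $\rho(s)e^{i(\pm\vartheta+\phi(s))}$ has $\int E_{\rm ISO}\ge\pi L^2/2$.*

The construction starts from a symmetric map that is nearly optimal for $E_{\rm REL}$. The entire logarithmic gain then comes from the stripes of Lemma 3.

## 7 Concluding remarks

We computed the refinement limit of the isometric distortion energy on triangle meshes. It differs from the original energy by one explicit square. We also identified regimes in which Laplacian preconditioning is provably independent of the mesh, and others in which it is not.

Our results have several limitations. The limits concern optimal values, and a descent method may remain in a local minimum, as Section 5 shows. We do not prove that every Sobolev map of finite relaxed energy can be approximated in energy by mesh maps. The exponent $4/3$ is only a lower bound. Theorems 3 and 4 are asymptotic, and we have not measured the resolution at which they become visible.

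For tetrahedral meshes, Lemma 2 applies to any pair of singular values and shows that $E_{\rm ISO}$ is again not quasiconvex. We do not know its envelope in that case.

## Appendix A Energies

**Gradients.** With singular vectors $u_i,v_i$, we have $\nabla E_{\rm ISO}=\sum_i(\sigma_i-\sigma_i^{-3})u_iv_i^T$. Where $\gamma\le0$, this is also the gradient of $E_{\rm REL}$. Where $\gamma>0$, the singular values are distinct and

$$\nabla E_{\rm REL}=\nabla E_{\rm ISO}-\gamma\left[(1-\sigma_2^{-2})u_2v_2^T-(1-\sigma_1^{-2})u_1v_1^T\right].$$

**Hessian.** Differentiating $\frac12\|T\|^2(1+J^{-2})$ twice at $T=\operatorname{diag}(\sigma_1,\sigma_2)$ gives

$$D^2E_{\rm ISO}[V,V]=a_1V_{11}^2+a_2V_{22}^2+\mu(V_{12}^2+V_{21}^2)+2\nu V_{12}V_{21},\tag{5}$$

where $a_i=1+3\sigma_i^{-4}$, $\mu=1+J^{-2}$ and $\nu=\|T\|^2/J^3$. Writing $N=\|T\|^2=\delta^2+2J$, we obtain

$$\begin{aligned}J^6\left(a_1a_2-(\nu-\mu)^2\right)&=J^2(J^4+3N^2-6J^2+9)-(N-J-J^3)^2\\&=(N+2J)\,\Delta.\end{aligned}\tag{6}$$

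## Appendix B Proofs

All energies are invariant under rotations of the source and the target. We therefore take $F=\operatorname{diag}(\sigma_1,\sigma_2)$ when convenient.

***Proof of Lemma 1.*** The formula for $\Psi$ shows that it is $C^1$. Where $\gamma>0$ it equals $B$, which is convex, being the square of an affine function divided by $J$.

Where $\gamma<0$ it equals $\Phi$, and

$$\Phi_{\delta\delta}=1+J^{-2},\qquad\Phi_{\delta J}=-2\delta J^{-3},\qquad\Phi_{JJ}=3\delta^2J^{-4}+2J^{-3}.$$

The determinant of this Hessian is $\Delta/J^6$. If $3J^2\ge1$, then clearly $\Delta>0$. Otherwise, $\gamma<0$ means $\delta<2J/(1-J)$, and so

$$\Delta>2J(1+J^2)-\frac{4J^2(1-3J^2)}{(1-J)^2}=\frac{2J\,(J^2+2J-1)^2}{(1-J)^2}\ge0 .$$

The set $\gamma=0$ lies on the hyperbola $(\delta+2)(1-J)=2$, which meets any segment at most twice. Along every segment, $\Psi$ is therefore $C^1$ and piecewise convex, hence convex.

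At $\delta=0$ we have $\gamma=-2$, $\Psi_\delta=0$ and $\Psi_{\delta\delta}>0$. By convexity, $\Psi_\delta>0$ for all $\delta>0$. Since $\delta$ is convex in $T$, the function $(T,J)\mapsto\Psi(\delta(T),J)$ is convex.

Finally, under the stated boundary condition, the means of $\nabla x$ and $\det\nabla x$ are $F$ and $\det F$. Jensen's inequality gives the bound. □

***Proof of Lemma 2.*** Since $\gamma(F)>0$, we have $J_F<1$, and hence $\sigma_2<1$. This gives $0<P<\sigma_2$. Choose $\varphi$ with $\sin^2\varphi=(\sigma_2-P)/(\sigma_1+\sigma_2)$, and set

$$\mathbf n=(\cos\varphi,\sin\varphi),\qquad\mathbf a=(\cos\varphi,-\sin\varphi),\qquad F_\tau=F+\tau\,\mathbf a\mathbf n^T .$$

The off-diagonal entries of $F_\tau$ sum to zero, and its diagonal entries differ by $z=\delta_F+\tau$. Thus $\delta(F_\tau)=z$ for $z\ge0$. Moreover,

$$\det F_\tau=J_F+\tau(\sigma_2\cos^2\varphi-\sigma_1\sin^2\varphi)=P(1+z).$$

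Along this line, $J\gamma=-P\left(z^2-(P^{-1}-3)z+2\right)$. This quadratic is negative at $z=0$, positive at $z=\delta_F$, and negative for large $z$. Its roots $\delta_\pm$ are therefore located as claimed, and they define $F_\pm$. Between them $\gamma\ge0$, so $E_{\rm REL}=B=(1+z)(1-P)^2/P$, which is affine. □

***Proof of Lemma 3.*** We modify $\mathbf y$ only inside those triangles $t$ whose differential $F$ has $\gamma(F)>0$. Write $F_\pm=F+\tau_\pm\mathbf a\mathbf n^T$, with $\tau_-<0<\tau_+$, and fix $\varepsilon>0$.

Choose a smooth periodic function $\zeta$ with $\zeta'\in[\tau_-,\tau_+]$, such that $\zeta'\in\{\tau_-,\tau_+\}$ outside a fraction $\varepsilon$ of a period. Choose also a smooth cutoff $0\le\chi\le1$, compactly supported in the interior of $t$ and equal to $1$ outside a fraction $\varepsilon$ of $t$. Set

$$y_N(p)=\mathbf y(p)+N^{-1}\chi(p)\,\zeta(N\,\mathbf n\cdot p)\,\mathbf a .$$

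Then $\nabla y_N=F+\chi\zeta'\mathbf a\mathbf n^T+O(1/N)$. Thus $\nabla y_N$ stays within $O(1/N)$ of $[F_-,F_+]$, which is a compact subset of $\{\det>0\}$. Outside a fraction $2\varepsilon+o(1)$ of $t$, it is within $O(1/N)$ of an endpoint. Its mean is $F$. By Lemma 2, the mean of $E_{\rm ISO}(\nabla y_N)$ is $E_{\rm REL}(F)+O(\varepsilon)+o(1)$ as $N\to\infty$.

Fix a large $N$. All triangles subdividing $t$ are similar to $t$, so the nodal interpolants of the smooth map $y_N$ converge to it in $W^{1,\infty}(t)$. For large $k$ they are flip-free, their energies converge, and they agree with $\mathbf y$ on $\partial t$. A diagonal choice with $\varepsilon\to0$ gives $\mathbf x_k$; for small $k$ we take $\mathbf x_k=\mathbf y$.

A flip-free piecewise affine map of $t$ that agrees with an orientation-preserving affine bijection on $\partial t$ is a bijection onto the same image, by a degree count [Lipman 2014]. Hence injectivity is preserved. □

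***Proof of Theorem 1.*** By Lemma 1, $E_{\rm REL}$ is a polyconvex minorant of $E_{\rm ISO}$. By Lemma 2, every rank-one convex minorant lies below it. This identifies the polyconvex and rank-one convex envelopes. The quasiconvex envelope is the infimum of the mean energy over maps with affine boundary values. It equals $E_{\rm REL}$ by Lemmas 1 and 3, applied to a single triangle. Applying these two lemmas to every triangle of $\mathcal M$ proves part 2.

For part 3, denote the infima by $m_k^{\rm ISO}\ge m_k^{\rm REL}$. Both are nonincreasing in $k$. Lemma 3, applied to $\mathcal M_k$, preserves the constraints and injectivity, and gives $\lim_l m_l^{\rm ISO}\le m_k^{\rm REL}$. Hence the limits agree. Finally,

$$\tfrac12\sum_j[\gamma(T_j)]_+^2|t_j|\le f_{\rm ISO}(\mathbf x_k)-m_k^{\rm REL}\to0 .\qquad\square$$

For Theorem 2 we need a rigidity statement. Write $\alpha=T_{11}-T_{22}$ and $\beta=T_{12}+T_{21}$, so that $\delta^2=\alpha^2+\beta^2$.

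**Lemma 4.** *Let $F=\operatorname{diag}(\sigma_1,\sigma_2)$ with $P=J_F/(1+\delta_F)\in(0,1)$. Let $x(p)=Fp+u(p)$ with $u\in W_0^{1,2}(\Omega;\mathbb R^2)$. If $T=\nabla x$ satisfies $\beta=0$ and $\det T=P(1+\alpha)$ a.e., then $u=0$.*

***Proof.*** Put $q=\sqrt{P-P^2}>0$ and $S=\begin{pmatrix}P&q\\q&-P\end{pmatrix}$. Then

$$\det(T+S)=\det T-P(1+\alpha)-q\beta=0 .$$

The same holds for $F$. So the symmetric matrix $F+S$ equals $\lambda\,\mathbf n\mathbf n^T$ for a unit vector $\mathbf n$, with $\lambda n_1n_2=q$.

Write $u=v\,\mathbf n+w\,\mathbf n^\perp$, where $\mathbf n^\perp=(-n_2,n_1)$, and set $y=\lambda\,\mathbf n\cdot p+v$. In the frame $(\mathbf n,\mathbf n^\perp)$, the map $x+Sp$ has components $(y,w)$. Hence $dy\wedge dw=0$.

With $\mathbf e=(n_2,n_1)$ and $\mathbf a=(n_1,-n_2)$, the condition $\beta=0$ reads $\partial_{\mathbf e}v+\partial_{\mathbf a}w=0$. Equivalently,

$$\partial_{\mathbf e}y=2q-\partial_{\mathbf a}w .$$

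Multiply by $|w|\in W_0^{1,2}$ and integrate. The last term integrates to zero. Let $\xi$ be a linear function such that $dy\wedge d\xi$ equals $\partial_{\mathbf e}y$ times the area form. Then

$$2q\int|w|=\int|w|\,dy\wedge d\xi=\int\xi\;d|w|\wedge dy=0 .$$

The middle equality is Stokes' theorem for smooth functions, and it extends by continuity in $W^{1,2}$. Thus $w=0$. Then $\partial_{\mathbf e}v=0$ with $v\in W^{1,2}_0$, so $v=0$. □

***Proof of Theorem 2.*** Let $\ell$ be the tangent plane of $\Psi$ at $(\delta_F,J_F)$, and let $\ell_\delta\ge0$ be its slope in $\delta$. For any competitor, the means of $\alpha$ and $J$ are $\delta_F$ and $J_F$. Hence

$$\int E_{\rm ISO}-|\Omega|E_{\rm REL}(F)=\int\Big[(\Phi-\ell)(\delta,J)+\ell_\delta\,(\delta-\alpha)\Big],\tag{7}$$

and both terms in the bracket are nonnegative.

*The case $\gamma(F)<0$.* The affine map makes (7) vanish. By Lemma 1, $\Phi-\ell$ vanishes only at $(\delta_F,J_F)$, and $\ell_\delta>0$ unless $\delta_F=0$. So every minimizer has $\alpha=\delta_F$ and $\beta=0$. Then $u=x-Fp$ has $\delta(\nabla u)=0$, and $\int\|\nabla u\|^2=2\int\det\nabla u=0$.

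*The case $\gamma(F)\ge0$.* Now $0<P<1$, and $\ell=(2/P-2)(1+\delta)+(1-P^{-2})J$ is the tangent plane of $B$. By (2),

$$\Phi-\ell=\frac{(1+\delta-J/P)^2}{J}+\frac12\gamma^2,\qquad\ell_\delta>0.\tag{8}$$

If (7) vanishes, then $\beta=0$ and $J=P(1+\alpha)$, so $x$ is affine by Lemma 4. For $\gamma(F)=0$, this completes part 1. For $\gamma(F)>0$, the affine map does not make (7) vanish, while the infimum of (7) is zero by Theorem 1. Hence there is no minimizer.

*Discrete minimizers.* Let $\gamma(F)>0$, and let $\mathbf x_k$ minimize on $\mathcal M_k$. The sequence is bounded in $W^{1,2}$, and (7) tends to zero. Thus $\delta-\alpha\to0$ in $L^1$. The inequality $\beta^2\le2\delta(\delta-\alpha)$, formula (8) and Cauchy–Schwarz show that $\beta$ and $1+\delta-J/P$ also tend to zero in $L^1$.

Jacobians of maps converging weakly in $W^{1,2}$ converge in distributions. Every weak limit therefore satisfies the hypotheses of Lemma 4, and is the affine map.

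The energy bound makes the distributions of $(\delta,J)$ tight in $D$, and makes $\delta$ uniformly integrable. Every limit distribution is supported on the two zeros of (8) and has mean $\delta$ equal to $\delta_F$. This determines the weights and proves part 2.

*Part 3.* If $\Delta>0$, then (6) gives $|\nu-\mu|<\sqrt{a_1a_2}$. So there is a $\tau$ with $|\tau|<\sqrt{a_1a_2}$ and $|\nu-\tau|<\mu$. By (5), the form $D^2E_{\rm ISO}[V,V]+2\tau\det V$ is positive definite. Since $\int\det\nabla v=0$ when $v$ vanishes on the boundary, the quotient (3) lies between the extreme eigenvalues of this form. These depend only on $F$.

If $\Delta<0$, then $|\nu-\mu|>\sqrt{a_1a_2}\ge1+3J^{-2}>\mu$, so $\nu>\mu+\sqrt{a_1a_2}$. With $\omega=(a_2/a_1)^{1/4}$, the matrix

$$V=\begin{pmatrix}\omega&1\\-1&-1/\omega\end{pmatrix}=\mathbf a\mathbf n^T$$

has rank one, and (5) evaluates on it to $2(\sqrt{a_1a_2}+\mu-\nu)<0$. For a nonzero smooth cutoff $\chi$ and large $N$, the field $N^{-1}\chi\sin(N\mathbf n\cdot p)\,\mathbf a$ makes (3) negative. So do its interpolants on $\mathcal M_k$ for large $k$. □

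***Proof of Theorem 3.*** The constants $c,C>0$ below are independent of $k$.

*Oscillation.* A flip-free mesh map is open in the interior, so each of its coordinates obeys the maximum principle. Let $B(p_i,R)\subset\Omega$. For $\rho<t<R$, the oscillation of a coordinate on $B(p_i,\rho)$ is at most the integral of its gradient over the circle of radius $t$. Square this, apply Cauchy–Schwarz, divide by $t$ and integrate to obtain

$$\operatorname{osc}_{B(p_i,\rho)}\mathbf x_k\le C\big/\sqrt{\log(R/\rho)}.\tag{9}$$

Taking $\rho=Ch$ shows that $h\sigma_1\to0$ on the triangles incident to a handle.

*Compression.* By Appendix A, the force at a handle is at most $Ch\max(\sigma_1+\sigma_2^{-3})$, with the maximum taken over its incident triangles. Hence, for large $k$, one such triangle $t$ has $\sigma_2^{-3}\ge c/h$.

*Largest eigenvalue.* For any vector $\mathbf b$ and any orthonormal basis $\mathbf e_1,\mathbf e_2$, formula (5) gives

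$$\sum_iD^2E_{\rm ISO}[\mathbf e_i\mathbf b^T,\mathbf e_i\mathbf b^T]=a_1b_1^2+a_2b_2^2+\mu|\mathbf b|^2\ge3\sigma_2^{-4}b_2^2,$$

where $b_1,b_2$ are the components of $\mathbf b$ along the right singular vectors.

The two other vertices of $t$ are free. The gradients of their hat functions on $t$ form a uniformly nondegenerate basis of size $1/h$. So one of these hat functions, $\phi$, has $|b_2|\ge c/h$ on $t$. Sum the numerator of (3) over $v=\phi\,\mathbf e_1$ and $v=\phi\,\mathbf e_2$. Every triangle contributes a nonnegative amount, and $t$ contributes at least $c\sigma_2^{-4}$. Since $\int|\nabla\phi|^2\le C$, we get $\lambda_{\max}\ge ch^{-4/3}$.

*Smallest eigenvalue.* There are at least $ch^{-2}$ free vertices, so one of them has a star of energy at most $Ch^2$. On that star, $E_{\rm ISO}$ and hence $D^2E_{\rm ISO}$ are bounded. Testing (3) with its hat function gives $\lambda_{\min}\le C$. This proves the first assertion.

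*Loaded handles.* Let $m_k(s)$ be the minimum with targets $sp_i$, and let $m=\lim m_k$. The minimum exists because sublevel sets are compact, and it is at most $(s^2+s^{-2})|\Omega|$. Substituting $\mathbf x=s\mathbf y$ gives $m_k(s)=s^{-2}g_k(s^4)$, where

$$g_k(\tau)=\min_{\mathbf y(p_i)=p_i}\left(\tau\mathcal D(\mathbf y)+\mathcal I(\mathbf y)\right),\qquad\mathcal D=\tfrac12\int\|T\|^2,\quad\mathcal I=\tfrac12\int\|T^{-1}\|^2 .$$

The functions $g_k$ are concave and decrease to a concave function $g$. For a minimizer $\mathbf y_k$ at $\tau=s^4$, the number $\mathcal D(\mathbf y_k)$ is a supergradient of $g_k$ at $\tau$. It therefore tends to $g'(\tau)$ whenever this derivative exists. Differentiating $f_{\rm ISO}(e^t\mathbf x_k)$ at $t=0$, we find for almost every $s$ that

$$\sum_i\langle\text{force at }p_i,\;sp_i\rangle=2s^2\mathcal D(\mathbf y_k)-2s^{-2}\mathcal I(\mathbf y_k)\;\longrightarrow\;s\,m'(s).$$

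The function $m$ is locally Lipschitz, and $m(1)=2|\Omega|$. It thus suffices to show that $m(s)>2|\Omega|$ for $s>1$, since then $m'\neq0$ on a subset of $(1,1+\varepsilon)$ of positive measure.

Suppose instead that $m(s)=2|\Omega|$. Since $E_{\rm ISO}-2\ge\frac12\operatorname{dist}^2(T,SO(2))$, this distance tends to zero in $L^2$ along the minimizers. On a connected Lipschitz domain, geometric rigidity [Friesecke et al. 2002] states that

$$\min_{R\in SO(2)}\|\nabla x-R\|_{L^2}\le C_\Omega\|\operatorname{dist}(\nabla x,SO(2))\|_{L^2}.$$

By Poincaré's inequality, $\mathbf x_k$ differs from a rigid motion by $o(1)$ in $L^2$. By (9), the same holds pointwise at the handles. This forces $s|p_1-p_2|=|p_1-p_2|$, a contradiction. □

***Proof of Theorem 4.*** *Upper bound.* Put $R=\sqrt L/\log L$ and $b=(\log R)/L$, and consider $y=e^{bs+i\vartheta}$. Its singular values are $\rho=e^{bs}\in[1,R]$ and $b\rho$. Since $bR^2\to0$, for large $L$ we have $b\rho<1$ and $\gamma\ge(bR)^{-1}-R-3>0$. Hence $E_{\rm REL}\le b^{-1}(1+e^{-bs})^2$, and

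$$\int E_{\rm REL}(\nabla y)\le\frac{2\pi}b\Big(L+\frac5{2b}\Big)=(4\pi+o(1))\frac{L^2}{\log L}.$$

The map $y$ is a bi-Lipschitz embedding, and its interpolants converge to it in $W^{1,\infty}$. They are therefore injective and flip-free for large $k$, and their relaxed energies converge. Part 3 of Theorem 1 gives the upper bound on $m(L)$.

*Lower bound.* Let $\mathbf x$ be injective with energy $\mathcal E\le5\pi L^2/\log L$; maps of larger energy need not be considered. The image of the circle at height $s$ is a Jordan curve. Its signed area never vanishes and has derivative $\oint J\,d\vartheta>0$. Reversing $s$ if necessary, the enclosed area $A(s)$ thus satisfies $A'=\oint J\,d\vartheta$. The length of the curve is at least $\sqrt{4\pi A}$, by the isoperimetric inequality.

The density $E_{\rm ISO}$ dominates each of $\|T\|^2/J$, $\frac12\|T\|^2$ and $1/J$. By Cauchy–Schwarz on the circle,

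$$\oint E_{\rm ISO}\,d\vartheta\ge\max\left\{\frac{4\pi A}{A'},\;A,\;\frac{4\pi^2}{A'}\right\}.$$

By the third bound and Cauchy–Schwarz in $s$, the interval $\{A\le1\}$ has length at most $\sqrt{\mathcal E}/2\pi=o(L)$. By the second bound, the interval $\{A\ge L\}$ has length at most $\mathcal E/L=o(L)$. On the remaining interval, $\log A$ increases by at most $\log L$. The first bound and Cauchy–Schwarz then give

$$\mathcal E\ge4\pi\,\frac{(L-o(L))^2}{\log L}.$$

*Symmetric maps.* Here $\rho$ is monotone, $J=\rho|\rho'|$ and $\|T\|\ge\rho$. Hence $E_{\rm ISO}\ge\frac12(\rho^2+\rho'^{-2})$. Let $\rho_0=\rho(L/2)$. On the half of $[0,L]$ where $\rho\ge\rho_0$, we have $\int\rho^2\ge\rho_0^2L/2$. On the other half, Hölder's inequality gives $\int\rho'^{-2}\ge(L/2)^3/\rho_0^2$. The energy is therefore at least

$$\pi\left(\frac{\rho_0^2L}2+\frac{L^3}{8\rho_0^2}\right)\ge\frac{\pi L^2}2 .\qquad\square$$
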